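# Sharp monotonicity bounds for degree-type depth functions without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

The degree of a point is the number of independent observations of a random vector that must be drawn before their convex hull covers the point. Cascos showed that it increases stochastically along the rays from the centre of an absolutely continuous, angularly symmetric distribution. We extend this theorem to every distribution on $\mathbb R^d$, $d\ge2$, that vanishes on hyperplanes. For these distributions, the probability that the degree is at most $n$ has total variation at most $2w_n$ along every line, where $w_n$ is Wendel's probability. Hence its total increase along the rays of a line through any point is at most the amount by which it falls short of $w_n$ at that point. This bound is optimal, even at a deepest point. Versions hold for arbitrary distributions and for finite samples.

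For the same class of distributions, we determine the smallest possible ratio between the values of this probability at an inner point of a segment and at one endpoint, given bounds on the halfspace depths of the two endpoints.

*Keywords:* Convex hull, Counting depth, Expected degree depth, $g$-theorem, Halfspace depth, Simplicial depth, Total variation

*AMS subject classifications:* 62H05, 60D05, 52B05

## 1 Introduction and preliminaries

A depth function ranks points from the centre of a distribution outwards. One of the requirements of Zuo and Serfling [17] is therefore that depth should not increase along a ray that leaves a deepest point. Liu [9] proved this for the simplicial depth of an absolutely continuous, angularly symmetric distribution. Cascos [2, Proposition 8] extended it to convex hulls of any number of observations. He concluded that his counting depth and expected degree depth are statistical depth functions for such distributions.

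Without symmetry the property fails. Nagy [10] exhibits simplicial depths with local extremes and disconnected central regions. The quantitative results for general distributions that we know of concern one point at a time. Wagner and Welzl [13] give the sharp upper bound for the probability of covering a point, and Hayakawa, Lyons and Oberhauser [5] compare that probability with the halfspace depth. Our purpose is to find how much of the monotonicity survives when symmetry is dropped.

Throughout, $d\ge2$ and $\xi_1,\xi_2,\dots$ are independent with distribution $P$ on $\mathbb R^d$. The following notions are those of [2].

**Definition 1.** *The* degree *of $x$ is* $\operatorname{degree}(x)=\min\{n: x\in\operatorname{co}\{\xi_1,\dots,\xi_n\}\}$. *We write*
$$\pi_n(x)=\Pr(\operatorname{degree}(x)\le n)=\Pr(x\in\operatorname{co}\{\xi_1,\dots,\xi_n\}).$$
*The* simplicial depth, *the* counting depth *of level $p\in(0,1)$ and the* expected degree depth *are*
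$$\mathrm{SD}(x)=\pi_{d+1}(x),\qquad \mathrm D_p(x)=\big(\min\{n:\pi_n(x)\ge p\}\big)^{-1},\qquad \mathrm{ED}(x)=\big(\mathbb E\operatorname{degree}(x)\big)^{-1}.$$

Let $\pi_n^\circ(x)$ be the probability that $x$ is interior to $\operatorname{co}\{\xi_1,\dots,\xi_n\}$. We say that $P$ *vanishes on hyperplanes* if every affine hyperplane has probability zero. In that case $\pi_n=\pi_n^\circ$ is continuous, tends to zero at infinity, and is identically zero for $n\le d$. The *halfspace depth* $\mathrm{HD}(x)$ is the infimum of the probabilities of the closed halfspaces that contain $x$.

A random vector $\xi$ is *angularly symmetric* about $\theta$ if the direction of $\xi-\theta$ has the same law as its opposite. Suppose that $n$ independent vectors are angularly symmetric about $\theta$ and that their laws vanish on hyperplanes. By Wendel's theorem [15], their convex hull contains $\theta$ with probability
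$$w_n=2^{1-n}\sum_{i=d}^{n-1}\binom{n-1}{i}.$$
We set $w_0=0$. Thus $w_{d+1}=2^{-d}$ and, for $n\ge1$,
$$w_{n+1}=\Pr(\operatorname{Binom}(n,\tfrac12)\ge d),\qquad w_{n+1}-w_n=2^{-n}\binom{n-1}{d-1},\qquad \sum_{i\ge0}(1-w_i)=2d+1. \tag{1}$$
We call $\Delta_n(x)=w_n-\pi_n(x)$ the *deficit* of $x$. The total variation of a function along a line $\ell$ is denoted by $\operatorname{Var}_\ell$.

Let $P$ vanish on hyperplanes and let $n\ge d+1$. We prove that $\operatorname{Var}_\ell\pi_n\le 2w_n$ for every line (Theorem 5). We also prove that, whenever $y$ lies on the segment $[\theta,x]$,
$$\pi_n(y)\ge\pi_n(x)-\Delta_n(\theta)\qquad\text{and}\qquad \pi_n(y)\ge\kappa_n(\alpha,\beta)\,\pi_n(x) \tag{2}$$
(Corollary 6 and Theorem 11). In the second inequality $\alpha,\beta\in(0,\frac12]$ satisfy $\mathrm{HD}(\theta)\ge\alpha$ and $\mathrm{HD}(x)\le\beta$, and the explicit constant $\kappa_n(\alpha,\beta)$ is optimal for all $d,n,\alpha,\beta$. At a centre of angular symmetry we have $\Delta_n(\theta)=0$ and may take $\alpha=\frac12$, for which $\kappa_n=1$. So each inequality in (2) contains the theorem of Cascos.

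The tools come from discrete geometry. Liu and Cascos already follow a ray as it enters and leaves the random hull, and a related wall-crossing method is used by Kabluchko and Tarasov [6]. The counts of crossings by level, the bound on them, and their relation to $g$-vectors of polytopes are due to Lee [8], Clarkson [3] and Welzl [14]. They also underlie [13]. Theorem 5 is a short deduction from these counts, although we have not found it in the literature. Theorem 11 requires, in addition, the $g$-theorem and the normalized matching property of products of chains.

Section 2 contains the inequalities and their consequences for the depth functions. Section 3 gives the examples that prove optimality, and Section 4 concludes.

## 2 Degree-type depth functions along a line

We begin with a finite set $X$ of $N\ge d$ points and a directed line $\ell$. Put $m=N-d$, and let $f_n(x)$ be the number of $n$-subsets of $X$ whose convex hull contains $x$.

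**Definition 2.** *The pair $(X,\ell)$ is* generic *if no $d+1$ points of $X$ lie on a hyperplane and $\ell$ misses the convex hull of any $d-1$ points of $X$. A* crossing *is a $d$-subset of $X$ whose convex hull meets $\ell$. Its* level *is the number of points of $X$ strictly behind its hyperplane, that is, on the side from which $\ell$ arrives. A point is* regular *if it lies on no hyperplane spanned by $X$.*

For a generic pair, $\ell$ meets each crossing transversally at a relative interior point. Let $e_j$ be the number of crossings of level $j$. For a regular $x\in\ell$, let $e_j(x)$ count those that are met before $x$. For $d\le n\le N$ and $0\le j\le m$, put
$$g_j(x)=e_j(x)-e_{m-j}(x),\qquad \varphi_j=\binom{m-j}{n-d}-\binom{j}{n-d}.$$
Note that $\varphi_{m-j}=-\varphi_j$ and that $\varphi_j\ge0$ for $j<m/2$.

The next lemma is known, see [3, 14]. We include its short proof.

**Lemma 3.** *Let $(X,\ell)$ be generic.*

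*i. For regular $x\in\ell$ and $d\le n\le N$,*
$$f_n(x)=\sum_{j=0}^m e_j(x)\varphi_j=\sum_{j=0}^m g_j(x)\binom{m-j}{n-d}=\sum_{j<m/2}g_j(x)\varphi_j. \tag{3}$$

*ii. For every $j$, $e_j\le\binom{j+d-1}{d-1}$.*

*Proof.* A crossing of level $j$ is the facet through which $\ell$ enters the hull of $\binom{m-j}{n-d}$ of the $n$-subsets. It is the facet through which $\ell$ leaves the hull of $\binom{j}{n-d}$ of them. Counting entries minus exits before $x$ gives the first equality in (3), and the others are rearrangements. For $n=d$ all the expressions are zero.

In the same way, $\sum_j e_j\binom{m-j}{n-d}$ is the number of $n$-subsets whose hull meets $\ell$. As $n$ runs from $d$ to $N$, these equations form a triangular system that determines the $e_j$. In particular $e_0\le1$. Moreover, the $e_j$ do not change when a point $p\in X$ is moved parallel to $\ell$ to another generic position.

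Move $p$ so far forward that it is ahead of every crossing of $X\setminus\{p\}$. This shows that $e_j(X\setminus\{p\})\le e_j$. Now count the pairs formed by a point $p$ and a crossing of level $j$ of $X\setminus\{p\}$. For $0\le j<m$ we get
$$(m-j)e_j+(j+1)e_{j+1}=\sum_{p\in X}e_j(X\setminus\{p\})\le Ne_j .$$
Hence $e_{j+1}\le\frac{j+d}{j+1}e_j$, and *ii* follows by induction. □

We will also use the identity
$$\sum_{j=0}^m\binom{j+d-1}{d-1}\binom{m-j}{n-d}=\binom Nn . \tag{4}$$
It holds because the $j$-th term counts the $n$-subsets of $\{1,\dots,N\}$ whose $d$-th smallest element is $j+d$.

### 2.1 Properties

In the next statement the $N$ points are arbitrary and may be repeated, so subsets are understood as sets of indices. Let $f_n^\circ(x)$ count the $n$-subsets whose hull contains $x$ in its interior. Points listed in order along a line are allowed to coincide.

**Proposition 4.** *Let $N\ge n\ge d+1$ and $k\ge0$, and let $x_0,y_1,x_1,\dots,y_k,x_k$ lie in this order on a line. For any $N$ points of $\mathbb R^d$,*
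$$\sum_{i=0}^k f_n^\circ(x_i)-\sum_{i=1}^k f_n(y_i)\le W_{N,n}:=\sum_{j<m/2}\binom{j+d-1}{d-1}\varphi_j .$$
*For fixed $d$ and $n$, $W_{N,n}/\binom Nn=w_n+O(1/N)$.*

*Proof.* A small perturbation of the $N$ points cannot decrease any $f_n^\circ(x_i)$ or increase any $f_n(y_i)$. We may therefore assume that the points form a generic pair with the line and that all $x_i,y_i$ are regular.

By (3), $f_n=U-V$ at the regular points of the line, where
$$U(x)=\sum_{j<m/2}e_j(x)\varphi_j,\qquad V(x)=\sum_{j>m/2}e_j(x)|\varphi_j| .$$
Both functions are nonnegative and nondecreasing, and $U\le W_{N,n}$ by Lemma 3. Thus
$$f_n(x_0)+\sum_{i=1}^k\big(f_n(x_i)-f_n(y_i)\big)\le U(x_0)+\sum_{i=1}^k\big(U(x_i)-U(y_i)\big)\le U(x_k)\le W_{N,n}.$$

For the last claim let $K=\lceil m/2\rceil+d-1=N/2+O(1)$, so that $j<m/2$ means $j+d\le K$. Use the counting argument for (4), together with $\binom{j+d-1}{d-1}\binom j{n-d}=\binom{n-1}{d-1}\binom{j+d-1}{n-1}$. This gives
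$$W_{N,n}=\sum_{i=d}^n\binom Ki\binom{N-K}{n-i}-\binom{n-1}{d-1}\binom Kn .$$
After division by $\binom Nn$, the right-hand side is $w_{n+1}-2^{-n}\binom{n-1}{d-1}+O(1/N)$. By (1), this equals $w_n+O(1/N)$. □

**Theorem 5.** *Let $P$ be any distribution on $\mathbb R^d$ and let $n\ge d+1$. If $k\ge0$ and $x_0,y_1,x_1,\dots,y_k,x_k$ lie in this order on a line, then*
$$\sum_{i=0}^k\pi_n^\circ(x_i)-\sum_{i=1}^k\pi_n(y_i)\le w_n. \tag{5}$$
*If $P$ vanishes on hyperplanes, then $\operatorname{Var}_\ell\pi_n\le2w_n$ for every line $\ell$. In particular, $\operatorname{Var}_\ell\mathrm{SD}\le2^{1-d}$.*

*Proof.* Apply Proposition 4 to $\xi_1,\dots,\xi_N$, take expectations, divide by $\binom Nn$ and let $N\to\infty$. This proves (5).

Now let $P$ vanish on hyperplanes, so that $\pi_n^\circ=\pi_n$. Along any finite ordered sequence of points of $\ell$, (5) bounds the sum of the positive increments of $\pi_n$ by $w_n$. Reversing $\ell$ gives the same bound for the negative increments. □

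We call segments $[y_1,x_1],\dots,[y_k,x_k]$ an *outward family from $\theta$* if they lie on one line through $\theta$, do not overlap, and satisfy $y_i\in[\theta,x_i]$. They may lie on both sides of $\theta$.

**Corollary 6.** *Let $P$ vanish on hyperplanes. For every $n$, the deficit $\Delta_n$ is nonnegative and has the following properties.*

*i. For every $\theta\in\mathbb R^d$ and every outward family from $\theta$,*
$$\sum_{i=1}^k\big(\pi_n(x_i)-\pi_n(y_i)\big)\le\Delta_n(\theta).$$

*ii. If $y\in\operatorname{co}\{x_1,\dots,x_k\}$, then $\Delta_n(y)\le\Delta_n(x_1)+\dots+\Delta_n(x_k)$.*

*iii. For $\varepsilon\ge0$, the convex hull of the central region $\{\Delta_n\le\varepsilon\}$ is contained in $\{\Delta_n\le(d+1)\varepsilon\}$.*

*Proof.* For $n\le d$ the deficit is zero, so let $n\ge d+1$. Nonnegativity is the case $k=0$ of (5). For *i*, list $\theta$ and the endpoints of the segments in their order along the line and apply (5).

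With one segment, *i* says that $\Delta_n(y)\le\Delta_n(\theta)+\Delta_n(x)$ for $y\in[\theta,x]$. Statement *ii* follows by induction on $k$. Statement *iii* follows from *ii* and Carathéodory's theorem. □

**Remark 7.** Nonnegativity of the deficit is the bound of Wagner and Welzl [13], which is Proposition 16 in [2]. Statement *i* with $\Delta_n(\theta)=0$ gives Proposition 8 in [2].

Convexity of the random hull alone gives $\pi_n(y)\ge\pi_n(x)+\pi_n(\theta)-1$ for $y\in[\theta,x]$, which says nothing about the simplicial depth. Corollary 6 replaces the constant $1$ by $w_n$.

Every absolutely continuous planar distribution has a point of simplicial depth at least $2/9$, see [7]. For any such distribution, the total outward increase of $\mathrm{SD}$ along a line through a deepest point is therefore at most $\frac14-\frac29=\frac1{36}$.

The expected degree depth satisfies a variation bound of the same form as $\pi_n$, namely twice its value at a centre of symmetry.

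**Corollary 8.** *Let $P$ vanish on hyperplanes and put $M(x)=\mathbb E\operatorname{degree}(x)\in[2d+1,\infty]$. If $y\in\operatorname{co}\{x_1,\dots,x_k\}$, then*
$$M(y)-(2d+1)\le\sum_{i=1}^k\big(M(x_i)-(2d+1)\big).$$
*Moreover, $\operatorname{Var}_\ell\mathrm{ED}\le 2/(2d+1)$ for every line $\ell$.*

*Proof.* Write $c=2d+1$. By (1), $M(x)-c=\sum_n\Delta_n(x)$. Summing Corollary 6 *ii* over $n$ gives the first claim.

Take finitely many points of $\ell$, and let $\theta$ be one of them with the smallest value $M_0$ of $M$. We may assume that $M_0<\infty$. Consider the segments $[y_i,x_i]$ between consecutive points on which $\mathrm{ED}$ increases away from $\theta$, and let $B$ be the sum of these increases. The variation of $\mathrm{ED}$ over the chosen points is at most $2/M_0+2B$.

Each $M(x_i)$ is finite. Summing Corollary 6 *i* over $n$ gives $\sum_i\big(M(y_i)-M(x_i)\big)\le M_0-c$, and hence $B\le(M_0-c)/M_0^2$. The variation is thus at most $2(2M_0-c)/M_0^2\le2/c$. □

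Since Proposition 4 is deterministic, it also controls the sample depths $\hat\pi_n=f_n/\binom Nn$ and $\hat\pi_n^\circ=f_n^\circ/\binom Nn$ computed from $\xi_1,\dots,\xi_N$.

**Corollary 9.** *Let $P$ vanish on hyperplanes, let $N\ge n\ge d+1$, and fix $\theta\in\mathbb R^d$. There is a random variable $Z_N\ge0$ with $\mathbb EZ_N=\Delta_n(\theta)+O(1/N)$ such that*
$$\sum_i\big(\hat\pi_n^\circ(x_i)-\hat\pi_n(y_i)\big)\le Z_N$$
*simultaneously for all outward families from $\theta$, on all lines. The implied constant depends only on $d$ and $n$.*

*Proof.* Take $Z_N=W_{N,n}/\binom Nn-\hat\pi_n^\circ(\theta)$ and apply Proposition 4. □

At a centre of angular symmetry, the sample depth is therefore monotone up to an error of order $1/N$, uniformly over all rays.

#### 2.1.1 Further properties

Corollary 6 is most informative near the centre. We now prove a relative bound, which remains informative when $\pi_n(x)$ is arbitrarily small. We use three published results.

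**(A)** *The $g$-theorem* (Stanley [12]; see also [16, Lecture 8]). Let a simple polytope have dimension $D$. Define $h_0,\dots,h_D$ by requiring that its number of $k$-faces be $\sum_jh_j\binom{D-j}k$ for $0\le k\le D$, and put $h_{-1}=0$. Then $(h_j-h_{j-1})_{0\le j\le D/2}$ is an M-sequence. That is, it counts by degree the elements of a set of monomials closed under taking divisors.

**(B)** *Macaulay's theorem* (see [16, Lecture 8]). Let $(g_j)$ be an M-sequence with $g_1\le d$. In each degree $j$, take the $g_j$ lexicographically smallest monomials in the variables $\tau_1>\dots>\tau_d$. The resulting set is closed under taking divisors.

**(C)** *Normalized matching* (see [4] and [1, Chapter 4]). In a product of finite chains, consider a set that occupies a fraction $\rho$ of one rank. The elements that it covers occupy a fraction at least $\rho$ of the preceding rank.

For an integer $b\ge1$, let $G_j$ be the number of monomials of degree $j$ in $\tau_1,\dots,\tau_d$ that are not divisible by $\tau_1^b$. Thus
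$$G_j=\binom{j+d-1}{d-1}-\mathbf 1_{\{j\ge b\}}\binom{j-b+d-1}{d-1}>0 .$$

**Lemma 10.** *Let $(X,\ell)$ be generic and let $x\in\ell$ be regular. Then $g_j(x)\ge0$ for $j<m/2$. If some closed halfspace containing $x$ has at most $b$ points of $X$, then $g_j(x)/G_j$ is nonincreasing for $0\le j<m/2$.*

*Proof.* If $x\notin\operatorname{co}X$, the triangular system (3) shows that all $g_j(x)$ vanish. Otherwise write $X=\{p_1,\dots,p_N\}$ and consider
$$Q=\Big\{\lambda\in[0,\infty)^N:\ \sum_i\lambda_i=1,\ \sum_i\lambda_ip_i=x\Big\}.$$
Since $x$ is regular, it is interior to the hull of every subset of $X$ whose hull contains it. Hence $Q$ has dimension $m-1$, and its $k$-faces correspond to the $(d+1+k)$-subsets whose hull contains $x$. Each vertex has exactly $m-1$ zero coordinates, so $Q$ is simple.

With $h_{-1}=h_m=0$, we obtain for $n\ge d+1$
$$f_n(x)=\sum_{j=0}^{m-1}h_j\binom{m-1-j}{n-d-1}=\sum_{j=0}^m(h_j-h_{j-1})\binom{m-j}{n-d}.$$
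The two outer expressions also agree for $n=d$, when both vanish. Comparison with (3) yields $g_j(x)=h_j-h_{j-1}$. By (A), $(g_j(x))_{j<m/2}$ is an M-sequence, and in particular it is nonnegative. Also $g_1(x)\le e_1\le d$. Let $\mathcal M$ be the set of monomials given by (B).

We claim that $\tau_1^b\notin\mathcal M$. This is clear if $b\ge m/2$. Suppose that $b<m/2$ and $\tau_1^b\in\mathcal M$. Since $\tau_1^b$ is the largest monomial of its degree, $\mathcal M$ contains every monomial of degree at most $b$. Then $g_j(x)=\binom{j+d-1}{d-1}$ for $j\le b$.

Take $n=N-b$ in the middle sum of (3) and in (4). The terms with $j>b$ vanish, so $f_{N-b}(x)=\binom N{N-b}$. But $X$ has $N-b$ points outside the given halfspace, and their hull misses $x$. This contradiction proves the claim.

Thus $\mathcal M$ lies in the product of chains formed by the monomials with $\tau_1$-exponent below $b$ and all other exponents at most $N$. For $j<m/2$, rank $j$ of this product has $G_j$ elements. As $\mathcal M$ is closed under taking divisors, (C) gives the result. □

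For $n\ge d+1$, $0<\alpha\le\frac12$ and $\beta>0$, define
$$\Lambda_n(\alpha,\beta)=d\binom nd\int_0^\alpha\big((1-t)^{n-d}-t^{n-d}\big)\big(t^{d-1}-(t-\beta)_+^{d-1}\big)\,\mathrm dt,\qquad \kappa_n(\alpha,\beta)=\frac{\Lambda_n(\alpha,\beta)}{\Lambda_n(\frac12,\beta)} .$$

**Theorem 11.** *Let $P$ vanish on hyperplanes, let $n\ge d+1$ and let $\alpha,\beta\in(0,\frac12]$. If $\mathrm{HD}(\theta)\ge\alpha$ and $\mathrm{HD}(x)\le\beta$, then*
$$\pi_n(y)\ge\kappa_n(\alpha,\beta)\,\pi_n(x)\qquad\text{for every } y\in[\theta,x].$$
*For no choice of $d,n,\alpha,\beta$ can the constant be increased, even among distributions with smooth densities.*

*Proof.* We may assume that $\theta\ne x$. Let $\ell$ be the line directed from $\theta$ to $x$, and let $X=\{\xi_1,\dots,\xi_N\}$. Almost surely $(X,\ell)$ is generic and $\theta,y,x$ are regular.

Fix $0<\alpha'<\alpha$ and $\beta'>\beta$. Put $a=\lfloor\alpha'N\rfloor$ and $b=\lceil\beta'N\rceil$, so that $a<m/2$ for large $N$. By the uniform law of large numbers for halfspaces, the following hold with probability tending to one:

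- every closed halfspace containing $\theta$ has at least $a$ points of $X$;
- some closed halfspace containing $x$ has at most $b$ points of $X$.

Assume both. A crossing met between $y$ and $x$ has $\theta$ strictly behind it, so its level is at least $a$. For $j<a$ this gives $e_j(y)=e_j(x)$. Since $e_{m-j}(y)\le e_{m-j}(x)$, it follows that $g_j(y)\ge g_j(x)$ for $j<a$. By (3) and Lemma 10,
$$f_n(y)\ \ge\ \sum_{j<a}g_j(y)\varphi_j\ \ge\ \sum_{j<a}g_j(x)\varphi_j\ \ge\ \frac{\sum_{j<a}G_j\varphi_j}{\sum_{j<m/2}G_j\varphi_j}\,f_n(x). \tag{6}$$
The last step compares two averages of the nonincreasing sequence $g_j(x)/G_j$, both with the nonnegative weights $G_j\varphi_j$. The average over $j<a$ is at least the average over $j<m/2$.

Uniformly in $t=j/N\in[0,\frac12]$,
$$\frac{G_j}{N^{d-1}}=\frac{t^{d-1}-(t-\beta')_+^{d-1}}{(d-1)!}+o(1),\qquad \frac{\varphi_j}{N^{n-d}}=\frac{(1-t)^{n-d}-t^{n-d}}{(n-d)!}+o(1).$$
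The nonrandom quotient in (6) therefore tends to $\kappa_n(\alpha',\beta')$. Divide (6) by $\binom Nn$ and take expectations. The exceptional event contributes $o(1)$, so $\pi_n(y)\ge\kappa_n(\alpha',\beta')\pi_n(x)$. Finally let $\alpha'\to\alpha$ and $\beta'\to\beta$.

Optimality is proved in Example 15. □

A single constant serves for all $n$ and all $x$, which gives a statement about the counting depth.

**Corollary 12.** *Let $P$ vanish on hyperplanes and let $\mathrm{HD}(\theta)\ge\alpha>0$. Put*
$$c(\alpha)=(2\alpha)^d\big(1+d(1-2\alpha)\big).$$
*Then, for all $x\in\mathbb R^d$, $y\in[\theta,x]$, $n\ge1$ and $p\in(0,1)$,*
$$\pi_n(y)\ge c(\alpha)\,\pi_n(x)\qquad\text{and}\qquad \mathrm D_{c(\alpha)p}(y)\ge\mathrm D_p(x).$$

*Proof.* All halfspace depths are at most $\frac12$, so Theorem 11 applies with $\beta=\frac12$ when $n\ge d+1$. The function
$$\frac{(1-t)^{n-d}-t^{n-d}}{1-2t}$$
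is a polynomial in $\frac12-t$ with nonnegative coefficients. It is therefore nonincreasing on $[0,\frac12]$, and
$$\kappa_n(\alpha,\tfrac12)\ge\frac{\int_0^\alpha(1-2t)t^{d-1}\,\mathrm dt}{\int_0^{1/2}(1-2t)t^{d-1}\,\mathrm dt}=c(\alpha).$$
The case $n\le d$ is trivial. The second inequality follows from the first and the definition of $\mathrm D_p$. □

Since $c(\alpha)=\Pr(\operatorname{Binom}(d+1,1-2\alpha)\le1)$, we have $c(\alpha)\ge1-\binom{d+1}2(1-2\alpha)^2$. The loss of monotonicity is thus at most quadratic in the asymmetry $1-2\alpha$. By Rado's theorem [11] there is always a point $\theta$ with $\mathrm{HD}(\theta)\ge1/(d+1)$. In the plane, the corresponding constant is $c(\frac13)=\frac{20}{27}$.

## 3 Examples

Our examples are mixtures of Gaussian distributions, some of which are very flat. The following lemma computes the depth in the limit.

**Lemma 13.** *Let $u_1,\dots,u_k$, $k\ge0$, be pairwise nonparallel unit vectors. Split $\{1,\dots,q\}$ into classes $I_0,\dots,I_k$ of sizes $q_0,\dots,q_k$. Let $v_1,\dots,v_q,\zeta_1,\dots,\zeta_q$ be independent. The $\zeta_j$ are standard normal, and $v_j$ is standard Gaussian in $\mathbb R^d$ if $j\in I_0$ and in $u_i^\perp$ if $j\in I_i$, $i\ge1$.*

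*Suppose that $z_j^\nu\to v_j$ almost surely as $\nu\to\infty$, and that each class $I_i$, $i\ge1$, is of one of two kinds:*

*(a) almost surely, $\langle z_j^\nu,u_i\rangle<0$ for all $j\in I_i$ and all large $\nu$;*

*(b) $\langle z_j^\nu,u_i\rangle=t_\nu\zeta_j$ for all $j\in I_i$, where $t_\nu>0$ are constants tending to zero.*

*Then*
$$\Pr\big(0\in\operatorname{co}\{z_1^\nu,\dots,z_q^\nu\}\big)\longrightarrow w_q-\sum_{I_i\text{ of kind (a)}}2^{q_i-q}w_{q_i}.$$
*The limit is unchanged if an index in $I_0$, or in a class of kind (a), is represented by finitely many sequences that all satisfy these conditions.*

*Proof.* We show that, almost surely, the indicator of the event is constant for large $\nu$. Its eventual value is decided by the $v_j$ alone, unless $0$ is on the boundary of $C=\operatorname{co}\{v_1,\dots,v_q\}$.

Almost surely, any $d$ or fewer of the $v_j$ are linearly independent, except for $d$ vectors from one class $I_i$, $i\ge1$. Also $\langle v_j,u_i\rangle\neq0$ for $j\notin I_i$.

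Let $T_i$ be the event that $0$ is interior, relative to $u_i^\perp$, to $\operatorname{co}\{v_j:j\in I_i\}$. Let $E_i$ be the event that $T_i$ holds and the numbers $\langle v_j,u_i\rangle$, $j\notin I_i$, have a common sign. Carathéodory's theorem, applied in a supporting hyperplane, shows that $\{0\in\partial C\}$ is the union of the $E_i$ up to a null set. These events are disjoint, because on $E_i$ the only supporting hyperplane at $0$ is $u_i^\perp$.

Fix $i$ with $q_i<q$, and split $E_i$ into $E_i^+$ and $E_i^-$ according to the common sign. The signs are fair and independent of the variables of class $I_i$. Given these variables and $T_i$, each of $E_i^\pm$ thus has probability $2^{q_i-q}$.

*Kind (a).* On $E_i^-$, all the vectors eventually lie in an open halfspace whose boundary passes through $0$. So their hull misses $0$.

On $E_i^+$ and for large $\nu$, the hull of the $z_j^\nu$, $j\in I_i$, contains a negative multiple of $u_i$. Suppose that along a subsequence there were unit vectors $a_\nu$ with $\langle a_\nu,z_j^\nu\rangle>0$ for all $j$. They would converge to $u_i$, the only inner unit normal of $C$ at $0$. This is incompatible with the negative multiple of $u_i$. Hence $0$ is eventually covered on $E_i^+$, and $E_i$ contributes $2^{q_i-q}\Pr(T_i)$ to the limit.

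*Kind (b).* Multiply the $u_i$-coordinate of every vector by $1/t_\nu$. Then multiply the vectors outside $I_i$ by $t_\nu$. Neither operation affects whether $0$ is covered. The vectors of class $I_i$ now converge to $v_j+\zeta_ju_i$. On $E_i^\pm$, the others converge to positive multiples of $\pm u_i$.

On $T_i$, the hull of the $v_j+\zeta_ju_i$, $j\in I_i$, meets $\mathbb Ru_i$ in a segment $[l,r]u_i$, and $l,r\ne0$ almost surely. On $E_i^+$, the origin is interior to the limiting hull if $l<0$ and outside it if $l>0$. On $E_i^-$, the same holds with $r>0$ and $r<0$ respectively. By Wendel's theorem,
$$\Pr(T_i,\,l<0)+\Pr(T_i,\,r>0)=\Pr(T_i)+\Pr(T_i,\,l<0<r)=\Pr(T_i)+w_{q_i}.$$
So $E_i$ contributes $2^{q_i-q}(\Pr(T_i)+w_{q_i})$.

If $q_i=q$, the contributions of the two kinds are $0$ and $w_q$. In every case, kind (a) contributes $2^{q_i-q}w_{q_i}$ less than kind (b).

When all classes are of kind (b), the limit is the same as for the vectors $v_j$, $j\in I_0$, and $v_j+t_\nu\zeta_ju_i$, $j\in I_i$. For these the probability is $w_q$, by Wendel's theorem. This proves the formula. Finally, repeated sequences as in the statement affect none of the arguments that determine the eventual value of the indicator. □

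The first example shows that Theorem 5 and Corollary 6 cannot be improved.

**Example 14.** Fix $n\ge d+1$ and $k\ge2$. Take pairwise nonparallel hyperplanes $\Pi_1,\dots,\Pi_k$, with unit normals $u_i$ and points $\mu_i\in\Pi_i$. Let $P_\nu$ be the mixture, with equal weights, of the laws of
$$\mu_i+\nu v+\nu^{-1}\zeta u_i,\qquad i=1,\dots,k,$$
where $v$ is standard Gaussian in $u_i^\perp$ and $\zeta$ is an independent standard normal variable.

Let $x_\nu\to x$, and suppose that every $\Pi_i$ containing $x$ contains all the $x_\nu$. Condition on the mixture labels and apply Lemma 13 to the vectors $(\xi_j-x_\nu)/\nu$. The $i$-th class is of kind (b) if $x\in\Pi_i$. Otherwise it is of kind (a), after a change of sign of $u_i$ if necessary. Therefore
$$\Delta_n(x_\nu;P_\nu)\longrightarrow\delta\cdot\#\{i:x\notin\Pi_i\},\qquad \delta=\mathbb E\big[2^{B-n}w_B\big]>0, \tag{7}$$
where $B$ has the $\operatorname{Binom}(n,1/k)$ distribution. We draw three conclusions.

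*i.* Take a line that meets the hyperplanes in distinct points $x_0,\dots,x_{k-1}$, in this order, and let $y_i$ be the midpoint of $[x_{i-1},x_i]$. The left-hand side of (5) tends to
$$k\big(w_n-(k-1)\delta\big)-(k-1)\big(w_n-k\delta\big)=w_n .$$
So (5) is asymptotically an equality for depths with any number of separate peaks along a line.

*ii.* Let $k=d+1$ and let the hyperplanes bound a simplex. The deficit tends to $\delta$ at each vertex. It tends to $s\delta$ at a relative interior point of a face with $s$ vertices. So Corollary 6 *ii* is asymptotically an equality for any number $s\le d+1$ of points, and the factor $d+1$ in Corollary 6 *iii* is optimal.

*iii.* Keep this simplex, and let $\theta_\nu$ maximize $\pi_n(\cdot\,;P_\nu)$. Comparison with a vertex gives $\Delta_n(\theta_\nu;P_\nu)\le\delta+o(1)$.

Pass to a subsequence along which $\theta_\nu$ either converges, or tends to infinity in a limiting direction. In the first case choose $\Pi_i$ not containing the limit. In the second choose $\Pi_i$ not parallel to the direction. Fix $x\in\Pi_i$ on no other hyperplane, and let $y_\nu\in[\theta_\nu,x]$ be at a small fixed distance from $x$. Then $y_\nu$ converges to a point that lies on none of the hyperplanes. By (7),
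$$\pi_n(x;P_\nu)-\pi_n(y_\nu;P_\nu)\longrightarrow(d+1)\delta-d\delta=\delta .$$
Hence monotonicity from a deepest point does fail. Moreover, the term $\Delta_n(\theta)$ in Corollary 6 *i* cannot be multiplied by a constant smaller than one, even if $\theta$ is required to be a deepest point.

The second example completes the proof of Theorem 11.

**Example 15.** Fix $n\ge d+1$ and $\alpha,\beta\in(0,\frac12]$. Let $Z=(Z',Z^{(d)})$ be standard Gaussian in $\mathbb R^{d-1}\times\mathbb R$, and let $P_\nu$ be the following mixture.

| Type | Random vector | Weight |
|---|---|---|
| 1 | $\nu Z$ | $2\min\{\alpha,\beta\}$ |
| 2 | $(\nu Z',\nu^{-3}Z^{(d)})$ | $2(\alpha-\beta)_+$ |
| 3 | $\nu^{-1}Z$ | $2(\beta-\alpha)_+$ |
| 4 | $(\nu^{-1}Z',\nu^{-3}Z^{(d)})$ | $1-2\max\{\alpha,\beta\}$ |

Put $\theta=(1,0,\dots,0)$, $x=(0,\dots,0,\nu^{-2})$ and $y=(\theta+x)/2$.

Types 1 and 2 have total weight $2\alpha$. Each of their laws gives probability at least $\Pr(Z^{(d)}\ge1/\nu)$ to every closed halfspace containing $\theta$. The halfspace $\{z:z^{(d)}\ge\nu^{-2}\}$ has $P_\nu$-probability tending to $\beta$. Hence
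$$\liminf\mathrm{HD}(\theta;P_\nu)\ge\alpha,\qquad \limsup\mathrm{HD}(x;P_\nu)\le\beta. \tag{8}$$

We compute the limit of $\pi_n(y;P_\nu)$, first for $\beta\le\alpha$. Condition on the types. After positive rescaling, the vectors $\xi_j-y$ of type 1 form the class $I_0$ of Lemma 13. Those of type 2 form a class of kind (a), whose normal is the last coordinate vector. Those of type 4 all tend to $-\theta/2$, and their last coordinates are eventually negative.

Apply to all the vectors an independent uniform orthogonal map that fixes the last coordinate. Multiply those of type 4 by a suitable common positive random factor. Their common limit then becomes one more independent Gaussian vector of the class of kind (a).

Let $s$ be the number of observations of type 1. Let $r$ be the number of type 2, increased by one if type 4 occurs. Lemma 13 gives
$$\pi_n(y;P_\nu)\longrightarrow\mathbb E\,w_{s+r}-\mathbb E\big[2^{-s}w_r\big].$$
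Writing $i$ and $h$ for the numbers of observations of types 2 and 4, we have
$$\mathbb E\big[2^{-s}w_r\big]=\sum_{s+i+h=n}\frac{n!}{s!\,i!\,h!}\beta^s(2\alpha-2\beta)^i(1-2\alpha)^h\,w_{i+1}-\sum_{i=d}^n\binom ni\beta^{n-i}(2\alpha-2\beta)^i\,(w_{i+1}-w_i).$$

By (1), the first sum is the probability that, among $n$ independent uniform points of $[0,1]$, none lies in $[0,\beta]$ and at least $d$ lie in $[\beta,\alpha]$. Conditioning on the $d$-th smallest point shows that it equals
$$d\binom nd\int_\beta^\alpha(t-\beta)^{d-1}(1-t)^{n-d}\,\mathrm dt .$$
By (1) again, the second sum is
$$\sum_{i=d}^n\binom ni\binom{i-1}{d-1}\beta^{n-i}(\alpha-\beta)^i=d\binom nd\int_\beta^\alpha(t-\beta)^{d-1}t^{n-d}\,\mathrm dt,$$
as one sees by expanding $t^{n-d}$ in powers of $t-\beta$.

The law of $s+r$ does not depend on $\beta$. So $\mathbb E\,w_{s+r}$ is given by the same computation with $\beta=0$. Subtracting, we obtain
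$$\pi_n(y;P_\nu)\longrightarrow\Lambda_n(\alpha,\beta). \tag{9}$$

If $\beta>\alpha$, type 2 is absent and the vectors $\xi_j-y$ of types 3 and 4 all tend to $-\theta/2$. A uniform orthogonal map of $\mathbb R^d$ and a positive random factor turn this limit into one more vector of $I_0$. Lemma 13 with $k=0$ gives the limit $\mathbb E\,w_{\min\{S+1,n\}}$, where $S$ is $\operatorname{Binom}(n,2\alpha)$. This is the value of $\mathbb E\,w_{s+r}$ found above, and it equals $\Lambda_n(\alpha,\beta)$. So (9) holds in this case too.

As seen from $x$, types 1 and 3 form $I_0$, with total weight $2\beta$. Types 2 and 4 form one class of kind (a). This is the first computation with $\alpha=\frac12$, so $\pi_n(x;P_\nu)\to\Lambda_n(\frac12,\beta)$. Therefore
$$\frac{\pi_n(y;P_\nu)}{\pi_n(x;P_\nu)}\longrightarrow\kappa_n(\alpha,\beta).$$

To satisfy the hypotheses of Theorem 11 exactly when $\alpha<\frac12$, carry out the construction with a slightly larger $\alpha$ and a slightly smaller $\beta$. By (8), the hypotheses then hold for large $\nu$. Optimality follows because $\kappa_n$ is continuous. For $\alpha=\frac12$ the constant is one, and a Gaussian distribution with $y=x$ shows that it cannot be larger.

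## 4 Conclusions

For distributions that vanish on hyperplanes, the monotonicity theorem of [2] is the case of zero deficit in an inequality that needs no symmetry. Exact monotonicity from a deepest point is false in general. The deficit of that point bounds the total failure along each line through it, and Example 14 shows that this bound is optimal. Theorem 11 gives the optimal relative bound in terms of the halfspace depths of the two endpoints.

We have not determined the best relative constant when the ray is required to start at a deepest point. Nor have we decided whether exact monotonicity holds for natural asymmetric classes, such as the log-concave distributions.
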